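# Upper compensated convex transforms of subharmonic and quasi-convex functions: regularity and sharp tightness estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang proved that the quadratic upper compensated convex transform $C^u_{2,\lambda}(f)$ of a convex function of at most quadratic growth is a convex $C^{1,1}$ approximation of $f$. We extend this theorem, with optimal Hessian bounds, to all subharmonic functions on $\mathbb R^n$ that lie below a paraboloid. Polyconvexity, quasi-convexity and rank-one convexity pass to the transform. For such $f$ we then measure the set $N_\lambda$ where the transform differs from $f$. We prove that $2\lambda|N_\lambda|\le\Delta f(\mathbb R^n)$ if $f^+=o(|x|^2)$, and that $2\lambda|N_\lambda\cap\Omega|\le L\operatorname{Per}(\Omega)$ if $f$ is $L$-Lipschitz and $\Omega$ is bounded. Both constants are sharp in every dimension. If $f$ is convex, or only rank-one convex, then $2\lambda\mathbf 1_{N_\lambda}$ converges weakly* to the singular part of $\Delta f$, and no approximation with the same Hessian bounds is tighter to leading order.

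*Keywords:* Compensated convex transforms; Subharmonic functions; Quasi-convexity; Tight approximation; $C^{1,1}$-smoothing; Lusin approximation

## 1. Introduction

In this paper we extend Zhang's theorem on upper transforms of convex functions [20, Th. 4.1] to a much larger class, and we determine the size of the set on which the transform changes the function.

A *subharmonic* function is an upper semi-continuous $f:\mathbb R^n\to[-\infty,\infty)$, $f\not\equiv-\infty$, with the sub-mean value property. Its Laplacian is a non-negative Radon measure, whose singular part we denote by $\Delta^sf$.

**Definition 1.1.** Let $f$ be subharmonic and suppose that, for some $C_f,C_1\ge0$,
$$f(x)\le C_f|x|^2+C_1,\qquad x\in\mathbb R^n.\tag{1.1}$$
For $\lambda>C_f$, the *upper transform* of [20] is
$$C^u_{2,\lambda}(f)=\lambda|\cdot|^2-C\big[\lambda|\cdot|^2-f\big],$$
where $C[\,\cdot\,]$ is the convex envelope. Its *non-contact set* is
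$$N_\lambda=N_\lambda(f)=\{x:\ C^u_{2,\lambda}(f)(x)\ne f(x)\}.$$

For convex $f$, Zhang's theorem says that $C^u_{2,\lambda}(f)$ is convex and has an $8\lambda$-Lipschitz gradient. He calls the approximation *tight* because a point near which $f$ is $C^{1,1}$ leaves $N_\lambda$ at a finite $\lambda$ [20, Th. 2.3(iv)]. For $f$ as in Definition 1.1 we prove the following.

(i) *Regularity and inheritance* (Theorem 2.1). The transform is subharmonic and $C^{1,1}$, with Hessian between $-2(n-1)\lambda I$ and $2\lambda I$. It is convex, polyconvex, quasi-convex in Morrey's sense, or rank-one convex whenever $f$ is.

(ii) *Sharp, dimension-free tightness* (Theorem 3.1). If $f^+=o(|x|^2)$ at infinity, then $2\lambda|N_\lambda|\le\Delta f(\mathbb R^n)$. If $f$ is $L$-Lipschitz, then $2\lambda|N_\lambda\cap\Omega|\le L\operatorname{Per}(\Omega)$ for bounded sets $\Omega$ of finite perimeter.

(iii) *Recovery of the singular part* (Theorems 4.1 and 4.2). As $\lambda\to\infty$, every weak* limit of $2\lambda\mathbf 1_{N_\lambda}dx$ lies between $\frac1n\Delta^sf$ and $\Delta^sf$. Both ends occur, and we characterize the functions for which the limit is $\Delta^sf$.

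(iv) *Optimality* (Theorem 5.1). Let $f$ be rank-one convex, for example convex or quasi-convex. If $\Omega$ is bounded and open and $\Delta^sf(\partial\Omega)=0$, then
$$|N_\lambda\cap\Omega|=\frac{\Delta^sf(\Omega)+o(1)}{2\lambda}.$$
No functions with the same Hessian bounds achieve a smaller leading coefficient, even if they need not be quasi-convex or lie above $f$. A localized transform gives the same formula without the growth condition (1.1).

Since [20], the theory has been developed for semiconvex functions. Zhang, Crooks and Orlando [21, Prop. 1.10] showed that, for a linear modulus, every point of twice differentiability leaves $N_\lambda$ at a finite $\lambda$. Alatawi [1] proved regularity of the transform for a general modulus. Yin and Zhang [19] analysed the maximum function in detail.

For convex functions, Azagra and Hajłasz [6] proved a Lusin theorem: on a set of finite measure, $f$ agrees with a convex $C^{1,1}$ function outside an arbitrarily small subset. See also [4], and [5] for $C^2$ approximation of strongly convex functions. Item (iv) finds the exact asymptotic size of the exceptional set in the $C^{1,1}$ theorem and extends it to quasi-convex integrands.

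The order $1/\lambda$ alone is not new. With a constant depending on $n$ it can be extracted from Calderón–Zygmund theory [8], and for convex bodies compare McMullen [13]. To our knowledge, the inheritance of quasi-convexity, the sharp inequalities in (ii), and the results (iii) and (iv) are new.

Our arguments draw on three sources.

(a) Convex envelopes of supersolutions are known to be $C^{1,1}$ (Caffarelli and Cabré [7, Ch. 3]) and, under a structure condition, to be supersolutions (Alvarez, Lasry and Lions [3]). The qualitative regularity in (i) is a close relative of these facts.

(b) Applying the area formula on a contact set is the Alexandrov–Bakelman–Pucci method [7]. For the perimeter bound we combine it with McCann's interpolation of gradient maps [12].

(c) The recovery of a singular measure from large level sets is classical for Cauchy integrals; see Poltoratski [15]. In Section 5 we borrow from De Philippis and Rindler [11] the idea of freezing the polar of a singular measure and dividing by a symbol.

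Section 2 contains the preliminaries and the regularity theorem. Section 3 treats fixed $\lambda$, and Section 4 the limit $\lambda\to\infty$. Section 5 deals with rank-one convex functions. In Section 6 we calculate examples, which also show that the constants are sharp.

## 2. Quadratic upper transforms for subharmonic and quasi-convex functions

We write $B_R$ for the open ball of radius $R$ about $0$, $\omega_n=|B_1|$, and $u_\epsilon$ for a standard mollification of $u$. We use three known facts.

**(A)** If $u\in L^1_{\rm loc}$ and $\Delta u$ is a Radon measure, then $u\in W^{1,1}_{\rm loc}$ and $Du$ is $L^1$-differentiable almost everywhere [2]. That is, for a.e. $x$ there is a matrix $\nabla^2u(x)$ with
$$\int_{B_s}|Du(x+y)-Du(x)-\nabla^2u(x)y|\,dy=o(s^{n+1})\quad\text{as }s\to0.$$
Hence $D^2u_\epsilon\to\nabla^2u$ a.e., and $\operatorname{tr}\nabla^2u$ is the density of the absolutely continuous part of $\Delta u$. By locality of approximate derivatives, if $h\in C^{1,1}_{\rm loc}$ then $D^2h=\nabla^2u$ a.e. on $\{h=u\}$.

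**(B)** If $u_j$ and $\Delta u_j$ are bounded in $L^1_{\rm loc}(U)$, then $(u_j)$ is relatively compact in $W^{1,1}_{\rm loc}(U)$. This follows by writing $u_j$ on a ball as a Newtonian potential plus a harmonic function.

**(C)** Let $\mathcal T$ be a Fourier multiplier operator whose symbol is homogeneous of degree zero and smooth away from $0$. Then $t|\{|\mathcal Tu|>t\}|\le C\|u\|_1$ for $u\in L^1\cap L^2$. Away from $0$, the kernel of $\mathcal T$ is a function bounded by a multiple of $|x|^{-n}$ [17, Chs. II, III].

When $n=pq$, we identify $\mathbb R^n$ with the space $M^{p\times q}$ of matrices and put $r=\min\{p,q\}$. A real-valued function $f$ is:

- *polyconvex* if it is a convex, possibly extended-valued, function of the minors;
- *quasi-convex* if it is continuous and $f(X)\le\int_{(0,1)^q}f(X+Du)$ for all $X$ and all $u\in C_c^\infty((0,1)^q;\mathbb R^p)$;
- *rank-one convex* if it is convex along rank-one directions.

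Together with the convex functions, we call these the *four classes*. Their members are all rank-one convex and locally Lipschitz [10]. They are convex in each coordinate, and hence subharmonic. For $p=1$ all four notions reduce to convexity.

**Theorem 2.1.** *Let $f$ be subharmonic and satisfy* (1.1). *For $\lambda>C_f$ put $g_\lambda=C^u_{2,\lambda}(f)$.*

(i) *The function $g_\lambda$ is subharmonic, belongs to $C^{1,1}(\mathbb R^n)$, and satisfies*
$$-2(n-1)\lambda I\le D^2g_\lambda\le2\lambda I\quad\text{a.e.}\tag{2.1}$$
*As $\lambda\to\infty$, it decreases to $f$ everywhere and converges to $f$ in $W^{1,1}_{\rm loc}$. If $f$ is $L$-Lipschitz, so is $g_\lambda$.*

(ii) *If $f$ belongs to one of the four classes, then $g_\lambda$ belongs to the same class and*
$$-2(r-1)\lambda I\le D^2g_\lambda\le2\lambda I\quad\text{a.e.}\tag{2.2}$$

**Remark 2.1.** The case $r=1$ contains Zhang's theorem. Quasi-convex functions are not covered by the semiconvex theory. Indeed, Müller [14] constructed non-convex quasi-convex functions that are homogeneous of degree one. By scaling, these are not semiconvex near $0$ for any modulus.

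From now on $\phi=\lambda|\cdot|^2-f$ and $\psi=C[\phi]=\lambda|\cdot|^2-g_\lambda$.

**Lemma 2.1.** *Under the assumptions of Theorem* 2.1, *$g_\lambda$ is real-valued and continuous, and*
$$g_\lambda(x)=\sup\Big\{\sum_i\tau_i\big[f(x+y_i)-\lambda|y_i|^2\big]:\ \tau_i>0,\ \sum_i\tau_i=1,\ \sum_i\tau_iy_i=0\Big\},\tag{2.3}$$
*where the sums are finite. The supremum is attained. For a maximizing family, every affine function supporting $\psi$ at $x$ agrees with $\psi$ at all the points $x+y_i$.*

**Proof.** The function $\phi$ is lower semi-continuous, finite a.e., and at least $(\lambda-C_f)|x|^2-C_1$. So $\psi$ is a finite convex function. By [16, Cor. 17.1.5], $\psi(x)=\inf\sum\tau_i\phi(x+y_i)$ over the families in (2.3), and $n+1$ terms suffice. Since $\sum\tau_i|x+y_i|^2=|x|^2+\sum\tau_i|y_i|^2$, this gives (2.3).

Along a minimizing sequence, $\sum_i\tau_i^k|y_i^k|^2$ is bounded. Pass to a subsequence with $\tau_i^k\to\tau_i$. If $\tau_i>0$, we may assume that $y_i^k$ converges. If $\tau_i=0$, then $\tau_i^ky_i^k\to0$ and $\liminf\tau_i^k\phi(x+y_i^k)\ge0$, so this index can be discarded. Lower semi-continuity now gives a minimizing family.

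If $\ell\le\psi$ is affine and $\ell(x)=\psi(x)$, then $\sum\tau_i(\phi-\ell)(x+y_i)=0$. Each term is non-negative, so $\ell=\psi=\phi$ at every $x+y_i$. $\square$

**Proof of Theorem 2.1.** By (2.3), the continuous function $g_\lambda$ is a supremum of subharmonic functions, so it is subharmonic. Thus $\psi$ is convex and $\Delta\psi\le2n\lambda$ in distributions. It follows that $0\le D^2\psi_\epsilon\le2n\lambda I$ for every $\epsilon$. This proves the regularity and (2.1).

Formula (2.3) also shows that Lipschitz constants are preserved, that $g_\lambda$ decreases in $\lambda$, and that
$$f(x)\le g_\lambda(x)\le\sup_y\big[f(x+y)-\lambda|y|^2\big].$$
The right side tends to $f(x)$ by upper semi-continuity and (1.1). Hence $g_\lambda\to f$ in $L^1_{\rm loc}$. The non-negative functions $\Delta g_\lambda$ then converge weakly* to $\Delta f$, and (B) gives convergence in $W^{1,1}_{\rm loc}$.

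Each of the four classes is stable under translations, addition of constants and convex combinations. For polyconvexity, note that the minors of $X+Y$ are affine functions of the minors of $X$. Each class is also stable under everywhere finite suprema, which are rank-one convex and therefore continuous. By (2.3), $g_\lambda$ lies in the class of $f$.

Finally, at a.e. point the non-negative quadratic form $D^2\psi$ is at most $2\lambda$ on unit rank-one matrices. Its square root is a seminorm. If $Y$ has singular values $s_1,\dots,s_r$, the singular value decomposition therefore gives
$$D^2\psi[Y,Y]\le2\lambda(s_1+\dots+s_r)^2\le2\lambda r|Y|^2.$$
This proves (2.2). $\square$

## 3. Sharp estimates for the non-contact set

In this section $\lambda$ is fixed. The set $N_\lambda$ is open, because $g_\lambda-f$ is non-negative and lower semi-continuous.

**Theorem 3.1.** *Let $f$ be subharmonic in $\mathbb R^n$ and let $\lambda>0$.*

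(i) *If $f^+(x)=o(|x|^2)$ as $|x|\to\infty$, then $2\lambda|N_\lambda|\le\Delta f(\mathbb R^n)$.*

(ii) *If $f$ is $L$-Lipschitz and $\Omega$ is a bounded set of finite perimeter, then $2\lambda|N_\lambda\cap\Omega|\le L\operatorname{Per}(\Omega)$.*

Neither constant can be improved in any dimension (Example 6.2). For $0\le s\le1$ define
$$T_s(x)=x-\frac{s}{2\lambda}Dg_\lambda(x),\qquad J_s=\det DT_s=\det\Big(I-\frac{s}{2\lambda}D^2g_\lambda\Big).$$

**Lemma 3.1.** *Under the assumptions of Theorem* 2.1, *for a.e. $x$ the function $s\mapsto J_s(x)$ is non-increasing on $[0,1]$, with values in $[0,1]$. Moreover, $J_1=0$ a.e. in $N_\lambda$.*

**Proof.** The eigenvalues $a_i$ of $D^2g_\lambda/(2\lambda)$ satisfy $a_i\le1$ and $\sum a_i\ge0$. For $s<1$ we thus have $J_s>0$ and
$$\frac d{ds}\log J_s=-\sum_i\frac{a_i}{1-sa_i}\le-\sum_ia_i\le0.$$
Since $J_0=1$, the first assertion follows.

If $x\in N_\lambda$, a maximizing family in (2.3) contains some $y_i\neq0$. By Lemma 2.1, $\psi$ is affine on the segment $[x,x+y_i]$. Where it exists, the non-negative matrix $D^2\psi(x)=2\lambda DT_1(x)$ is therefore singular. $\square$

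**Proof of Theorem 3.1(i).** Put $\mu=\Delta f$. We may assume that $m=\mu(\mathbb R^n)$ is finite. Let $\Phi$ be the radial fundamental solution of the Laplacian, with radial derivative $1/(n\omega_n|x|^{n-1})$.

Suppose first that $f=\Phi*\mu$ and that $\mu$ is supported in $\bar B_{R_0}$. Given $y\in\mathbb R^n$, the function $x\mapsto\phi(x)-2\lambda y\cdot x$ attains its minimum at some $x$. There $\psi(x)=\phi(x)$ and $D\psi(x)=2\lambda y$, that is, $T_1(x)=y$. If $|x|\ge R>R_0$, then $f$ is smooth near $x$ and
$$|x-y|=\frac{|Df(x)|}{2\lambda}\le\delta_R:=\frac{m}{2\lambda n\omega_n(R-R_0)^{n-1}}.$$
Hence $B_{R-\delta_R}\subset T_1(B_R)$ for large $R$. The area formula and Lemma 3.1 give
$$|B_{R-\delta_R}|\le\int_{B_R}J_1\le|B_R\setminus N_\lambda|.$$
Thus $|N_\lambda\cap B_R|\le n\omega_nR^{n-1}\delta_R$, and the right side tends to $m/(2\lambda)$.

In the general case put
$$u_R(x)=\int_{B_R}\big[\Phi(x-y)-\mathbf 1_{\{|y|\ge1\}}\Phi(y)\big]\,d\mu(y).$$
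The profile of $\Phi$ is increasing, and it is Lipschitz on $[1,\infty)$. So the integrand is at most $C(1+|x|)$, and its absolute value is at most $C|x|$ when $|y|\ge|x|+1$. Therefore $u_R$ converges everywhere to a subharmonic function $u$ with $\Delta u=\mu$ and $u\le C(1+|x|)$. By Weyl's lemma, $f=u+h$ with $h$ harmonic.

Ball averages of a subharmonic function $v$ increase with the radius, and $|v|=2v^+-v$. Hence the averages of $|f|$ and $|u|$ over $B_R$ are $o(R^2)$. The same then holds for $|h|$, so $h$ is affine.

By (2.3), adding an affine function does not change $N_\lambda$. Also, $x\in N_\lambda(u)$ means that one finite sum in (2.3) strictly exceeds $u(x)$. This inequality persists for $u_R$ when $R$ is large. Fatou's lemma and the first case give
$$|N_\lambda(f)|\le\liminf_{R\to\infty}|N_\lambda(u_R)|\le\frac m{2\lambda}.\qquad\square$$

**Proof of Theorem 3.1(ii).** For $s<1$, the map $T_s=(1-s)\,\mathrm{id}+sD\psi/(2\lambda)$ is the Lipschitz gradient of a strongly convex function. It is therefore a bi-Lipschitz homeomorphism of $\mathbb R^n$.

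Let $0\le\rho\in C_c^1(\mathbb R^n)$ and $t<1$. We change variables and use $|Dg_\lambda|\le L$, together with $J_t\le J_s$ for $s\le t$:
$$\int\rho\,(1-J_t)=\int(\rho\circ T_t-\rho)J_t\le\frac L{2\lambda}\int_0^t\!\!\int\big(|D\rho|\circ T_s\big)J_s\,dx\,ds=\frac{Lt}{2\lambda}\int|D\rho|.$$
Letting $t\to1$ and using Lemma 3.1, we obtain $2\lambda\int_{N_\lambda}\rho\le L\int|D\rho|$. Now take $\rho=(\mathbf 1_\Omega)_\epsilon$, for which $\int|D\rho|\le\operatorname{Per}(\Omega)$, and let $\epsilon\to0$. $\square$

## 4. The non-contact set and the singular part of the Laplacian

We now let $\lambda\to\infty$.

**Theorem 4.1.** *Let $f$ be subharmonic and satisfy* (1.1). *For every $0\le\rho\in C_c(\mathbb R^n)$,*
$$\frac1n\int\rho\,d\Delta^sf\le\liminf_{\lambda\to\infty}2\lambda\int_{N_\lambda}\rho\le\limsup_{\lambda\to\infty}2\lambda\int_{N_\lambda}\rho\le\int\rho\,d\Delta^sf.\tag{4.1}$$
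*In particular, $\Delta f$ is absolutely continuous if and only if $|N_\lambda\cap K|=o(1/\lambda)$ for every compact $K$.*

**Theorem 4.2.** *Let $f$ be subharmonic and satisfy* (1.1), *and let $U$ be open.*

(i) *The measures $2\lambda\mathbf 1_{N_\lambda}dx$ converge weakly\* to $\Delta^sf$ in $U$ if and only if*
$$\lim_{t\to\infty}t\,\big|\{x\in K:|\nabla^2f(x)|>t\}\big|=0\quad\text{for every compact }K\subset U.\tag{4.2}$$

(ii) *Assume* (4.2). *Let $\lambda_j\to\infty$, and let $h_j\in C^{1,1}_{\rm loc}(U)$ satisfy, for some fixed $M$,*
$$-M\lambda_jI\le D^2h_j\le2\lambda_jI\quad\text{a.e.}\tag{4.3}$$
*Then for every $0\le\rho\in C_c(U)$,*
$$\liminf_{j\to\infty}2\lambda_j\int_{\{h_j\ne f\}}\rho\ge\int\rho\,d\Delta^sf.$$

**Remark 4.1.** A global majorant $h\ge f$ with $D^2h\le2\lambda I$ lies above $g_\lambda$, so it differs from $f$ throughout $N_\lambda$. In (ii), no order relation between $h_j$ and $f$ is assumed.

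Both theorems rest on the following lemma.

**Lemma 4.1.** *Let $f$ be subharmonic, $V$ open and $\lambda_j\to\infty$. Let $h_j\in C^{1,1}_{\rm loc}(V)$ satisfy $Dh_j\to Df$ in $L^1_{\rm loc}(V)$. Suppose that $D^2h_j/\lambda_j$ is uniformly bounded and tends to $0$ locally in measure. Then*
$$2\lambda_j\Big[1-\det\Big(I-\frac{D^2h_j}{2\lambda_j}\Big)\Big]\longrightarrow\Delta f\quad\text{in distributions on }V.$$

**Proof.** Put
$$\Gamma_j=\int_0^1\operatorname{cof}\Big(I-\frac{s}{2\lambda_j}D^2h_j\Big)\,ds.$$
Differentiating the determinant in $s$ shows that the expression in the lemma equals $\Gamma_j:D^2h_j$. The cofactor matrix of a gradient is divergence free. Hence, for $\rho\in C_c^\infty(V)$,
$$\int\rho\,\Gamma_j:D^2h_j=-\int\Gamma_jDh_j\cdot D\rho.$$
This holds first for smooth $h_j$, and then in general by mollification. The matrices $\Gamma_j$ are uniformly bounded and tend to $I$ locally in measure. So the right side tends to $-\int Df\cdot D\rho$. $\square$

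**Proof of Theorem 4.1.** We work along an arbitrary sequence $\lambda\to\infty$. Put
$$a=\operatorname{tr}\nabla^2f,\qquad e_\lambda=2\lambda\Big[1-\det\Big(I-\frac{\nabla^2f}{2\lambda}\Big)\Big]\mathbf 1_{\mathbb R^n\setminus N_\lambda}.$$
By (A), $D^2g_\lambda=\nabla^2f$ a.e. outside $N_\lambda$. Lemma 3.1 then gives $e_\lambda\ge0$ and $2\lambda(1-J_1)=2\lambda\mathbf 1_{N_\lambda}+e_\lambda$ a.e.

For $\chi\in C_c^\infty$, the functions $\Delta(\chi g_\lambda)$ are bounded in $L^1$ by Theorem 2.1. By (C), $D^2(\chi g_\lambda)$ is bounded in weak $L^1$. Hence $D^2g_\lambda/\lambda\to0$ locally in measure, and Lemma 4.1 applies to $g_\lambda$. Since the functions involved are non-negative, we obtain convergence as measures:
$$\big(2\lambda\mathbf 1_{N_\lambda}+e_\lambda\big)\,dx\overset{*}{\rightharpoonup}\Delta f=a\,dx+\Delta^sf.\tag{4.4}$$
In particular, the decreasing sets $N_\lambda$ have a null intersection. Expanding the determinant, we see that $e_\lambda\to a$ a.e. Fatou's lemma gives $\liminf\int\rho e_\lambda\ge\int\rho a$, and the upper bound in (4.1) follows from (4.4).

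For the lower bound, (2.1) gives $\Delta g_\lambda\le a+2n\lambda\mathbf 1_{N_\lambda}$ a.e. Integrate against $\rho$ and use $\Delta g_\lambda\overset{*}{\rightharpoonup}\Delta f$. $\square$

**Proof of Theorem 4.2(ii).** Put $E_j=\{h_j\ne f\}$ and $V=\{\rho>0\}$. After passing to a subsequence, we may assume that $2\lambda_j\int_{E_j}\rho$ converges to the lower limit $\Lambda$, and that $\Lambda<\infty$. Then $|E_j\cap B|=O(1/\lambda_j)$ for every ball $B\Subset V$.

We check the hypotheses of Lemma 4.1. By (4.3), there are affine functions $\ell_j$ with $|h_j-\ell_j|\le C\lambda_j$ in $B$. Norms on the space of affine functions are equivalent, so
$$\sup_B|\ell_j|\le C\int_B|\ell_j|\le C\int_B|f|+C\lambda_j+C|E_j\cap B|\sup_B|\ell_j|.$$
For large $j$ the last term can be absorbed, and we get $\sup_B|h_j|\le C\lambda_j$. Consequently $\int_B|h_j|\le\int_B|f|+C$.

Also $|\Delta h_j|\le a+C\lambda_j\mathbf 1_{E_j}$, which is bounded in $L^1(B)$. Since $h_j\to f$ in measure on $B$, fact (B) gives $h_j\to f$ in $W^{1,1}_{\rm loc}(V)$. Finally, $D^2h_j=\nabla^2f$ a.e. outside $E_j$, so $D^2h_j/\lambda_j\to0$ locally in measure. Thus Lemma 4.1 applies.

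The determinant in that lemma is non-negative by (4.3). We use this on $E_j$, and expand the determinant elsewhere:
$$2\lambda_j\Big[1-\det\Big(I-\frac{D^2h_j}{2\lambda_j}\Big)\Big]\le2\lambda_j\mathbf 1_{E_j}+a+\frac C{\lambda_j}|\nabla^2f|^2\mathbf 1_{\{|\nabla^2f|\le C\lambda_j\}}.$$
The integral of the last term over a compact $K\subset U$ is at most
$$\frac{2C}{\lambda_j}\int_0^{C\lambda_j}t\,\big|\{x\in K:|\nabla^2f|>t\}\big|\,dt,$$
which tends to $0$ by (4.2). Hence $\int\tilde\rho\,d\Delta^sf\le\Lambda$ for every $\tilde\rho\in C_c^\infty(V)$ with $0\le\tilde\rho\le\rho$. Now let $\tilde\rho\to\rho$ uniformly. $\square$

**Proof of Theorem 4.2(i).** If (4.2) holds, apply (ii) to $h_j=g_{\lambda_j}$ and combine the result with (4.1).

Conversely, assume the weak* convergence. Fix a compact $K\subset U$, a number $\delta>0$ and a sequence $t_j\to\infty$. Put $2\lambda_j=t_j/\delta$. By (4.4), $e_{\lambda_j}dx\overset{*}{\rightharpoonup}a\,dx$ in $U$. As $0\le e_{\lambda_j}\to a$ a.e., Scheffé's lemma gives convergence in $L^1(K)$. The sets $F_j=\{x\in K:|\nabla^2f|>t_j\}$ have measures tending to $0$, so $\int_{F_j}e_{\lambda_j}\to0$.

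The symmetric matrices with $G\le I$ and $\operatorname{tr}G\ge0$ form a compact set. On it, the arithmetic–geometric mean inequality gives $\det(I-G)\le1$, with equality only at $G=0$. Hence there is $c_\delta>0$ such that $e_{\lambda_j}\ge c_\delta\lambda_j$ a.e. on $F_j\setminus N_{\lambda_j}$.

It follows that $t_j|F_j\setminus N_{\lambda_j}|\to0$. By (4.1),
$$\limsup_j t_j|F_j|\le\delta\limsup_j2\lambda_j|N_{\lambda_j}\cap K|\le\delta\,\Delta^sf(K).$$
Since $\delta$ is arbitrary, (4.2) follows. $\square$

## 5. Optimal tightness for convex and quasi-convex functions

**Theorem 5.1.** *Let $f:M^{p\times q}\to\mathbb R$ be convex, polyconvex, quasi-convex or rank-one convex. Let $\Omega$ be bounded and open, with $\Delta^sf(\partial\Omega)=0$.*

(i) *If $f$ satisfies* (1.1), *then $2\lambda|N_\lambda\cap\Omega|\to\Delta^sf(\Omega)$ as $\lambda\to\infty$.*

(ii) *Without any growth assumption, for all large $\lambda$ there is $G_\lambda\in C^{1,1}_{\rm loc}(M^{p\times q})$ in the same class as $f$ such that $G_\lambda\ge f$, the bounds* (2.2) *hold for $G_\lambda$ a.e. in $\Omega$, and*
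$$2\lambda\,\big|\{G_\lambda\ne f\}\cap\Omega\big|\to\Delta^sf(\Omega).$$

(iii) *Without any growth assumption, if $\lambda_j\to\infty$ and $h_j\in C^{1,1}_{\rm loc}(\Omega)$ satisfy* (4.3), *then*
$$\liminf_{j\to\infty}2\lambda_j\big|\{h_j\ne f\}\cap\Omega\big|\ge\Delta^sf(\Omega).$$

The main point is to verify (4.2). This is immediate whenever the whole distributional Hessian is a measure, as it is for convex $f$, because then $\nabla^2f\in L^1_{\rm loc}$. The next lemma needs only certain directional derivatives to be measures. Hessians of rank-one convex functions are also studied in the recent preprint of Cassese [9], whose results we do not use.

**Lemma 5.1.** *Let $\mathcal D\subset\mathbb R^n$ not be contained in the union of two linear hyperplanes. Let $f$ be subharmonic, and suppose that $\partial_v^2f$ is a Radon measure in an open set $U$ for every $v\in\mathcal D$. Then* (4.2) *holds.*

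**Proof.** Choose $v_2,\dots,v_d\in\mathcal D$ such that the matrices $v_k\otimes v_k$ span the same space as all $v\otimes v$ with $v\in\mathcal D$. Define a symmetric bilinear map into $\mathbb R^d$ by
$$Q(\xi,\eta)=\big(\xi\cdot\eta,\ (v_2\cdot\xi)(v_2\cdot\eta),\ \dots,\ (v_d\cdot\xi)(v_d\cdot\eta)\big).$$
The assumption on $\mathcal D$ gives
$$Q(\xi,\eta)=0\ \Longrightarrow\ \xi=0\ \text{ or }\ \eta=0.\tag{5.1}$$
It suffices to prove that $t|\{|\nabla^2u|>t\}|\to0$ for $u=\chi f$ with $\chi\in C_c^\infty(U)$. Since $f\in W^{1,1}_{\rm loc}$, the distribution
$$\mu=(\Delta u,\partial_{v_2}^2u,\dots,\partial_{v_d}^2u)$$
is a finite measure with compact support. Write its singular part as $\mu^s=w|\mu^s|$, with $w$ Borel and $|w|=1$.

*Step 1: division of symbols.* Fix a unit vector $\theta\in\mathbb R^d$. Let $\Pi_\theta$ be the orthogonal projection onto $\theta^\perp$, and put $F(\zeta)=\Pi_\theta Q(\zeta,\zeta)$ for $|\zeta|=1$. We claim that there are a constant matrix $P_\theta$ and a smooth field $m_\theta$ of linear maps such that
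$$\zeta\otimes\zeta=P_\theta+m_\theta(\zeta)F(\zeta),\qquad|\zeta|=1.\tag{5.2}$$

Suppose that $F(\xi)=F(\xi')=0$. Then $Q(\xi,\xi)$ and $Q(\xi',\xi')$ are parallel and have first coordinate $1$, so they are equal. Thus $Q(\xi-\xi',\xi+\xi')=0$, and $\xi'=\pm\xi$ by (5.1).

Moreover, $F$ is an immersion at each of its zeros $\xi$. Indeed, if $\eta\perp\xi$ and $\Pi_\theta Q(\xi,\eta)=0$, then $Q(\xi,\eta)=cQ(\xi,\xi)$ for some $c$. The first coordinate gives $c=0$, and (5.1) gives $\eta=0$.

Put $P_\theta=\xi\otimes\xi$ if $F$ has zeros $\pm\xi$, and $P_\theta=0$ otherwise. Near a zero, $n-1$ components of $F$ form a chart of the sphere, and $\zeta\otimes\zeta-P_\theta$ vanishes at its centre. Taylor's formula in this chart solves (5.2) locally. Where $F\ne0$, take
$$m_\theta(\zeta)z=(\zeta\otimes\zeta-P_\theta)\,\frac{F(\zeta)\cdot z}{|F(\zeta)|^2}.$$
A partition of unity proves the claim.

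Replace $m_\theta$ by its even part and extend it homogeneously of degree zero. Let $\mathcal T_\theta$ be the corresponding multiplier operator, and let $C_\theta\ge1$ be a weak-type constant for it as in (C). By (5.2) and the Fourier transform,
$$D^2u_\epsilon-P_\theta\,\Delta u_\epsilon=\mathcal T_\theta(\Pi_\theta\mu_\epsilon).\tag{5.3}$$

*Step 2: a local estimate.* Let $K$ be compact and $V\supset K$ open. We show that
$$\limsup_{t\to\infty}t\,\big|\{x\in K:|\nabla^2u|>t\}\big|\le4C_\theta\,|\Pi_\theta\mu^s|(V).\tag{5.4}$$
Given $\delta>0$, write $\Pi_\theta\mu=\alpha+\beta+\gamma$. Here $\gamma$ is the restriction of $\Pi_\theta\mu^s$ to $\mathbb R^n\setminus V$, and $\beta\in C_c^\infty$ is within $\delta$ in $L^1$ of the absolutely continuous part of $\Pi_\theta\mu$. Thus $\|\alpha\|\le|\Pi_\theta\mu^s|(V)+\delta$.

The functions $\mathcal T_\theta\beta_\epsilon$ are uniformly bounded, because $\hat\beta\in L^1$. By the kernel bound in (C), the functions $\mathcal T_\theta\gamma_\epsilon$ are uniformly bounded on $K$ for small $\epsilon$. So (5.3) gives, for large $t$ and uniformly in small $\epsilon$,
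$$\big|\{x\in K:|D^2u_\epsilon-P_\theta\Delta u_\epsilon|>t/2\}\big|\le\big|\{|\mathcal T_\theta\alpha_\epsilon|>t/4\}\big|\le\frac{4C_\theta\|\alpha\|}t.$$
By (A) and Fatou's lemma, the same bound holds for $\nabla^2u-P_\theta\operatorname{tr}\nabla^2u$. Since $\operatorname{tr}\nabla^2u\in L^1$, we have $|\{|P_\theta\operatorname{tr}\nabla^2u|>t/2\}|=o(1/t)$. Letting $\delta\to0$ proves (5.4).

*Step 3: varying $\theta$.* The measures $t\mathbf 1_{\{|\nabla^2u|>t\}}dx$ are supported in a fixed compact set. By (5.4), their masses are bounded as $t\to\infty$. Let $\nu$ be any weak* limit.

By (5.4), $\nu(V)\le4C_\theta|\Pi_\theta\mu^s|(V)$ for all open $V$. Outer regularity and $|\Pi_\theta w|\le|w-\theta|$ then give
$$\nu(S)\le4C_\theta\int_S|w-\theta|\,d|\mu^s|$$
for every Borel set $S$ and every $\theta$.

Given $\delta>0$, cover the unit sphere of $\mathbb R^d$ by finitely many balls with centres $\theta_i$ and radii $\delta/C_{\theta_i}$. Partition $\mathbb R^n$ into Borel sets $S_i$ on which $w$ lies in the $i$th ball. Summing over $i$ gives $\nu(\mathbb R^n)\le4\delta|\mu^s|(\mathbb R^n)$. Hence $\nu=0$, which proves the lemma. $\square$

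The second lemma removes the growth condition.

**Lemma 5.2.** *Let $f$ belong to one of the four classes, and let $R>0$. There is a Lipschitz subharmonic function $\tilde f$ on $\mathbb R^n$, equal to $f$ in $B_R$, with the following property. For all large $\lambda$, there is $G_\lambda\in C^{1,1}_{\rm loc}(\mathbb R^n)$ in the class of $f$ such that $G_\lambda\ge f$, and $G_\lambda=C^u_{2,\lambda}(\tilde f)$ in $B_R$.*

**Proof.** For $u$ in the class, define $S_\lambda u$ by (2.3) with the additional restriction $|y_i|\le1$. Then $S_\lambda u\ge u$ is finite, and it lies in the same class by the proof of Theorem 2.1(ii). We need two observations, valid for every $s>0$.

First, take $b>\max_{\bar B_{s+3}}|u|$ and put
$$\tilde u=\max\{u,\ b(|x|-s-2)\}\ \text{ in }B_{s+3},\qquad\tilde u=b(|x|-s-2)\ \text{ elsewhere}.$$
This function is subharmonic, equals $u$ in $B_{s+1}$, and is $L$-Lipschitz for some $L$. Let $g=C^u_{2,\lambda}(\tilde u)$. By Lemma 2.1, for a maximizing family the function $\lambda|\cdot|^2-g$ has the same gradient at $x$ and at $x+y_i$. Hence
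$$2\lambda|y_i|=|Dg(x+y_i)-Dg(x)|\le2L.$$
Therefore $S_\lambda u=C^u_{2,\lambda}(\tilde u)$ in $B_s$ whenever $\lambda\ge L$.

Second, if $\lambda|\cdot|^2-u$ is convex in $B_{s+1}$, then $S_\lambda u=u$ in $B_s$ by Jensen's inequality.

Obtain $\tilde f$ from the first observation with $s=R+1$. For $\lambda_0=\lambda\ge\operatorname{Lip}\tilde f$, put $u_0=S_\lambda f$. Inductively put $u_k=S_{\lambda_k}u_{k-1}$, with $\lambda_k\ge\lambda_{k-1}$ so large that the first observation applies with $s=R+k+1$.

By Theorem 2.1, $u_k$ is $C^{1,1}$ in $B_{R+k+1}$, with $D^2u_k\le2\lambda_kI$ there. By the second observation, $u_{k+1}=u_k$ in $B_{R+k}$. So the increasing sequence $(u_k)$ is eventually constant on each ball, and $G_\lambda=\sup_ku_k$ has the required properties. $\square$

**Proof of Theorem 5.1.** Let $\mathcal D$ be the set of rank-one matrices. For $v\in\mathcal D$, the distribution $\partial_v^2f$ is non-negative, hence a measure. If $\xi,\eta$ are non-zero matrices, the polynomial $(a,b)\mapsto(a^T\xi b)(a^T\eta b)$ is not identically zero. So $\mathcal D\not\subset\xi^\perp\cup\eta^\perp$, and Lemma 5.1 gives (4.2) in $\mathbb R^n$.

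Item (i) now follows from Theorem 4.2(i), since $\Delta^sf(\partial\Omega)=0$.

For the other items, choose $R$ with $\bar\Omega\subset B_R$, and take $\tilde f$ and $G_\lambda$ from Lemma 5.2. Then $\tilde f$ satisfies (4.2) in $B_R$, and Theorem 4.2(i) gives the limit in (ii). Since $G_\lambda$ is rank-one convex and $D^2G_\lambda\le2\lambda I$ in $B_R$, the pointwise argument for (2.2) applies there. Item (iii) follows from Theorem 4.2(ii) for $\tilde f$, with $U=\Omega$ and $\rho\uparrow\mathbf 1_\Omega$. $\square$

## 6. Examples

The first three examples show that the constants are sharp. The last two illustrate the results for a polyconvex integrand and for squared-distance functions.

**Example 6.1.** Let $1\le k\le n$ and write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$. Let $f(x)=\Phi_k(|x'|)$, where $\Phi_k$ is the profile of the fundamental solution in $\mathbb R^k$. The function $s\mapsto\lambda s^2-\Phi_k(s)$ is strictly convex on $(0,\infty)$. Its minimum point $s_\lambda$ satisfies $2\lambda k\omega_ks_\lambda^k=1$. Hence
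$$C^u_{2,\lambda}(f)(x)=\begin{cases}\Phi_k(s_\lambda)+\lambda(|x'|^2-s_\lambda^2),&|x'|\le s_\lambda,\\ f(x),&|x'|\ge s_\lambda.\end{cases}$$
Thus $N_\lambda=\{|x'|<s_\lambda\}$, and $2\lambda\mathbf 1_{N_\lambda}dx\overset{*}{\rightharpoonup}\frac1k\Delta^sf$. The choices $k=n$ and $k=1$ attain the two ends of (4.1).

For $k=n$, the Hessian of the transform is $2\lambda I$ in $N_\lambda$. Its radial eigenvalue tends to $-2(n-1)\lambda$ as $|x|\downarrow s_\lambda$. So (2.1) is sharp.

**Example 6.2.** Let $f(x)=\Phi_n(\max\{|x|,1\})$. Then $\Delta f$ is the uniform probability measure on the unit sphere, and $\nabla^2f$ is bounded. Theorems 3.1(i) and 4.2(i) give $2\lambda|N_\lambda|\to1=\Delta f(\mathbb R^n)$. So Theorem 3.1(i) is sharp.

Next, let $f_k$ be maxima of finitely many $L$-Lipschitz linear functions, converging locally uniformly to $L|x|$. Each $\Delta f_k$ is singular, so Theorem 4.2(i) gives
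$$\liminf_{\lambda\to\infty}2\lambda|N_\lambda(f_k)\cap B_R|\ge\Delta f_k(B_R).$$
Moreover, $\liminf_k\Delta f_k(B_R)\ge\Delta(L|x|)(B_R)=L\operatorname{Per}(B_R)$. So Theorem 3.1(ii) is sharp already for convex functions and balls.

**Example 6.3.** For $0<c<\lambda$, the quadratic form
$$f(X)=c\big(|X|^2-(X_{11}+\dots+X_{rr})^2\big)$$
is non-negative on rank-one matrices, hence quasi-convex [10, 18]. It equals its upper transform, because $\lambda|X|^2-f$ is convex. Its Hessian has the eigenvalue $-2(r-1)c$. Letting $c\uparrow\lambda$ shows that the lower bound in (2.2) is sharp for quasi-convex functions.

**Example 6.4.** Let $f(X)=|\det X|$ on $M^{2\times2}$, and let $\lambda>1/2$. In terms of the singular values $s_1\ge s_2$ of $X$,
$$C^u_{2,\lambda}(f)(X)=\begin{cases}\lambda s_2^2+s_1^2/(4\lambda),&2\lambda s_2\le s_1,\\ s_1s_2,&2\lambda s_2\ge s_1.\end{cases}$$
To see this, use orthonormal coordinates $(z,w)\in\mathbb R^2\times\mathbb R^2$ with $2\det X=|z|^2-|w|^2$. Then $\sqrt2s_1=|z|+|w|$ and $\sqrt2s_2=\big||z|-|w|\big|$. With $\alpha=\lambda-\frac12$ and $\beta=\lambda+\frac12$,
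$$\phi=\min\{\alpha|z|^2+\beta|w|^2,\ \beta|z|^2+\alpha|w|^2\}.$$
In the cone $2\lambda s_2\le s_1$, replace $\phi$ by its minorant $\frac{\alpha\beta}{\alpha+\beta}(|z|+|w|)^2$. As a function of $(|z|,|w|)$, the result is $C^1$, piecewise convex and non-decreasing in each variable. It is therefore convex in $(z,w)$. Inside the cone it is constant along segments ending on the boundary, where it equals $\phi$. Hence it is $C[\phi]$, which gives the formula. By Theorem 2.1, this transform is a polyconvex $C^{1,1}$ function.

**Example 6.5.** Let $K\subset\bar B_R$ be non-empty and compact. The function
$$f(x)=|x|^2-\operatorname{dist}^2(x,K)=\max_{y\in K}\,(2x\cdot y-|y|^2)$$
is convex and $2R$-Lipschitz. The lower transform $C^l_{2,\lambda}(u)=-C^u_{2,\lambda}(-u)$ of the squared distance, studied in [20, Th. 3.1], equals $|x|^2-C^u_{2,\lambda+1}(f)$. Theorem 3.1(ii) therefore gives
$$\big|\{x\in\Omega:\ C^l_{2,\lambda}(\operatorname{dist}^2(\cdot,K))(x)\ne\operatorname{dist}^2(x,K)\}\big|\le\frac{R\operatorname{Per}(\Omega)}{1+\lambda}$$
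for every $\lambda>0$ and every bounded set $\Omega$ of finite perimeter. No regularity of $K$ or of its medial axis is required.

## References

[1] M.S. Alatawi, The regularity property of compensated convex transforms for semiconvex functions of general modulus, J. Convex Anal. 31 (2024) 959–981.

[2] G. Alberti, S. Bianchini, G. Crippa, On the $L^p$-differentiability of certain classes of functions, Rev. Mat. Iberoam. 30 (2014) 349–367.

[3] O. Alvarez, J.-M. Lasry, P.-L. Lions, Convex viscosity solutions and state constraints, J. Math. Pures Appl. 76 (1997) 265–288.

[4] D. Azagra, A. Cappello, P. Hajłasz, A geometric approach to second-order differentiability of convex functions, arXiv:2303.06265.

[5] D. Azagra, M. Drake, P. Hajłasz, $C^2$-Lusin approximation of strongly convex functions, Invent. Math. 236 (2024) 1055–1082.

[6] D. Azagra, P. Hajłasz, Lusin-type properties of convex functions and convex bodies, J. Geom. Anal. 31 (2021) 11685–11701.

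[7] L.A. Caffarelli, X. Cabré, Fully Nonlinear Elliptic Equations, Amer. Math. Soc., 1995.

[8] A.P. Calderón, A. Zygmund, Local properties of solutions of elliptic partial differential equations, Studia Math. 20 (1961) 171–225.

[9] G. Cassese, Rank-one convex Hessians and the extension problem, arXiv:2611.39875.

[10] B. Dacorogna, Direct Methods in the Calculus of Variations, second ed., Springer, 2008.

[11] G. De Philippis, F. Rindler, On the structure of $\mathcal A$-free measures and applications, Ann. of Math. 184 (2016) 1017–1039.

[12] R.J. McCann, A convexity principle for interacting gases, Adv. Math. 128 (1997) 153–179.

[13] P. McMullen, On the inner parallel body of a convex body, Israel J. Math. 19 (1974) 217–219.

[14] S. Müller, On quasiconvex functions which are homogeneous of degree 1, Indiana Univ. Math. J. 41 (1992) 295–301.

[15] A. Poltoratski, On the distributions of boundary values of Cauchy integrals, Proc. Amer. Math. Soc. 124 (1996) 2455–2463.

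[16] R.T. Rockafellar, Convex Analysis, Princeton Univ. Press, 1970.

[17] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton Univ. Press, 1970.

[18] L. Tartar, Compensated compactness and applications to partial differential equations, in: Nonlinear Analysis and Mechanics, Heriot-Watt Symp. IV, Pitman, 1979.

[19] K. Yin, K. Zhang, A tight smooth approximation of the maximum function and its applications, J. Convex Anal. 29 (2022) 1193–1224.

[20] K. Zhang, Compensated convexity and its applications, Ann. Inst. H. Poincaré Anal. Non Linéaire 25 (2008) 743–771.

[21] K. Zhang, E. Crooks, A. Orlando, Compensated convex transforms and geometric singularity extraction from semiconvex functions, Sci. Sin. Math. 46 (2016) 747–768 (in Chinese); English version, arXiv:1610.01451.
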